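# The Price of Bias in Distributed Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone variational inequalities (VIs) solved by $K$ processors that query a stochastic oracle of bounded variance for $T$ rounds. The optimal rate $1/\sqrt{TK}$ is known for unbiased oracles. We study oracles whose mean is accurate to only $b$ bits, so that the bias is at most $2^{-b}$ times the norm of the operator. Although such a bias vanishes at every solution, we prove that it destroys the optimal rate. No algorithm converges faster than $(TK)^{-1/2+\Omega(1/b)}$, even for smooth convex minimization with unlimited communication. We also give a recursive extra-gradient method that nearly matches this bound for all Lipschitz monotone operators. Let $\kappa=LD^2/\varepsilon$ for Lipschitz constant $L$, radius $D$ and target gap $\varepsilon$. For $\log\log\kappa+O(1)\le b\le\log\kappa$, bias multiplies the statistical complexity by a factor between $\kappa^{\Omega(1/b)}$ and $\kappa^{O(\log b/b)}$.

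## 1 Introduction

Convex minimization, convex-concave saddle point problems and monotone games are all instances of one problem. Given a monotone operator $A:\mathbb R^d\to\mathbb R^d$, find $x^*$ such that
$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathbb R^d.\tag{VI}$$

At scale, (VI) is solved by many processors, each of which computes noisy values of $A$, called *stochastic dual vectors*. Ramezani-Kebrya et al. (2023) proposed a quantized generalized extra-gradient method (Q-GenX) for this setting, with rate $O(1/\sqrt{TK})$ under absolute noise. Its analysis needs both the quantizer and the oracle to be *unbiased*.

A designer can make the quantizer unbiased, but has less control over the oracle. Low-precision arithmetic, truncated back-propagation and inexact inner solvers cause systematic errors before any message is formed. A classical model for such errors is a *relative* one (Polyak, 1987), in which the mean of the oracle lies within $\delta\|A(x)\|$ of $A(x)$. For $\delta<1$, the mean has exactly the same zeros as $A$. Near a solution the bias is also negligible next to the noise. One might therefore expect a small $\delta$ to affect only constants.

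This raises three questions. 1) Does the rate $1/\sqrt{TK}$ survive a small relative bias? 2) If not, how does the loss depend on $\delta$? 3) Is the loss caused by the rotational dynamics of games, or is it already present in minimization?

### 1.1 Summary of contributions

Write $\delta=2^{-b}$.

- We prove that **every fixed relative bias changes the exponent of the optimal rate**. Any randomized algorithm needs $\kappa^{\Omega(1/b)}$ times as many samples as with an unbiased oracle. The exponent decays only like $1/\log(1/\delta)$.
- The lower bound holds already for smooth convex minimization. For strongly convex objectives, it shows that the usual sample complexity $\sigma^2/(\mu\varepsilon)$ must be multiplied by a power of the condition number.
- We propose *recursively polished extra-gradient* (RPEG). For every Lipschitz monotone operator and every $\delta\lesssim1/\log\kappa$, it loses only a factor $\mathrm{poly}(b)\,\kappa^{O(\log b/b)}$. It keeps the linear speedup in $K$ and does not need co-coercivity.

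### 1.2 Related work

**Unbiased oracles.** Stochastic mirror-prox attains the optimal rate for monotone VIs (Juditsky et al., 2011). Nguyen et al. (2025) extended Q-GenX to layer-wise quantization. Novoselov et al. (2026) determined near-minimax distributed rates under absolute and relative variance. All of these results assume unbiasedness.

**Biased oracles.** Under the Polyak–Łojasiewicz condition and any fixed $\delta<1$, Ajalloeian & Stich (2020) bound the statistical cost of biased SGD by $O((L/\mu)\,\sigma^2/(\mu\varepsilon))$. Demidovich et al. (2023) compare related assumptions. For strongly monotone equations without random noise, Vasin et al. (2025) show that extra-gradient tolerates $\delta\lesssim\sqrt{\mu/L}$. Shyam & Bullins (2026) study the limits of biased derivatives for nonconvex problems. We know of no earlier lower bound showing that relative bias worsens the statistical rate of convex or monotone problems.

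Error feedback (Karimireddy et al., 2019) removes the bias of a compressor. It needs access to the unbiased vector, so it does not apply when the oracle itself is biased.

**Techniques.** Our lower bound uses four known tools:

- maxima of affine functions (Nemirovski & Yudin, 1983);
- local smoothing (Guzmán & Nemirovski, 2015);
- random rotations (Woodworth & Srebro, 2016);
- a Bernoulli mask on the next coordinate (Arjevani et al., 2023).

Its new ingredient is a recursive convex function that hides part of its slope inside the permitted bias. Our algorithm combines recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Chen & Luo, 2024) with hybrid proximal extra-gradient steps (Solodov & Svaiter, 1999). What is new is that the two procedures call each other.

## 2 Problem setup

All algorithms start at the origin. Norms are Euclidean unless marked otherwise, and logarithms have base 2.

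**Assumption 1 (Operator).** The operator $A$ is monotone and $L$-Lipschitz, and $A(x^*)=0$ for some $x^*$ in the ball $\mathcal C=\{x:\|x\|\le D\}$.

We measure accuracy by the restricted gap function
$$\mathrm{Gap}(\hat x)=\sup_{x\in\mathcal C}\langle A(x),\hat x-x\rangle\ \ge 0 .$$
By monotonicity, $\mathrm{Gap}(\hat x)\le\mathrm{Gap}^+(\hat x):=\sup_{x\in\mathcal C}\langle A(\hat x),\hat x-x\rangle$. If $A=\nabla f$, then $f(\hat x)-\min f$ lies between the two. We prove the lower bound for $\mathrm{Gap}$ and the upper bound for $\mathrm{Gap}^+$, so both bounds apply to all three criteria.

**Assumption 2 (Absolute noise with relative bias).** Let $\delta=2^{-b}$ for an integer $b\ge1$. A call at $x$ draws an independent sample $\omega$ and returns $g(x;\omega)$, where
$$\|\mathbb E\,g(x;\omega)-A(x)\|\le\delta\|A(x)\|,\qquad \mathbb E\|g(x;\omega)-\mathbb E\,g(x;\omega)\|^2\le\sigma^2 .$$

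For a target gap $\varepsilon$, let $\kappa=LD^2/\varepsilon$. With an unbiased oracle, $O(\kappa+\sigma^2D^2/(K\varepsilon^2))$ rounds suffice (Juditsky et al., 2011).

## 3 Recursively polished extra-gradient

### 3.1 System model and proposed algorithm

In each round, each of the $K$ processors calls the oracle once. The lower bound allows arbitrary queries, randomness, computation and communication. RPEG only needs averages of answers at a common point.

Let $\mathrm{Query}(x,\rho)$ be the average of the answers at $x$ over $\max\{1,\lceil\sigma^2/(K\rho^2)\rceil\}$ rounds. Its bias is at most $\delta\|A(x)\|$ and its variance is at most $\rho^2$.

Averaging does not reduce bias. The way to reduce it is to query where $\|A\|$ is small, but noise keeps pushing the iterates away from such points. RPEG therefore alternates between two tasks for the regularized equation $A(x)+\lambda(x-y)=0$:

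- $\mathrm{Prox}$ finds a point *close to the solution*. It takes extra-gradient steps and queries only at polished points.
- $\mathrm{Polish}$ finds a point with a *small residual*. It calls $\mathrm{Prox}$ with increasing regularization.

Each cycle through the two routines raises $\lambda$ by a factor of order $\delta^{-2}$, until $\lambda$ reaches $4L$. Put $\lambda_j=2^{2-j}L$ and $s=2b-4$.

> **Algorithm 1 (RPEG).** Set $j=\lceil\log\kappa\rceil+2$ and output $\mathrm{Polish}_j(0,\lambda_jD/2)$.
>
> $\mathrm{Polish}_0(y,\rho)$:
> 1. Set $x_0=y$ and $x_{t+1}=y-\mathrm{Query}(x_t,\rho/3)/\lambda_0$ for $0\le t<b$.
> 2. Return $x_b$.
>
> $\mathrm{Polish}_j(y,\rho)$ for $j\ge1$:
> 1. Set $y_j=y$ and $\eta_i=\rho/(4(j-i+1)^2)$ for $0\le i\le j$.
> 2. For $i=j,\dots,1$, set $\hat x_i=\mathrm{Prox}_i(y_i,\eta_i)$ and $y_{i-1}=(y_i+\hat x_i)/2$.
> 3. Return $\mathrm{Polish}_0(y_0,\eta_0)$.
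>
> $\mathrm{Prox}_j(y,\eta)$ for $j\ge1$:
> 1. Set $i=\max\{j-s,0\}$, $m=2^{j-i}$, $\rho=\sqrt m\,\eta/4$ and $z_0=y$.
> 2. For $0\le t<2bm$, set
> $$w_t=z_t+\frac{y-z_t}{m},\qquad x_t=\mathrm{Polish}_i(w_t,\rho),\qquad z_{t+1}=w_t-\frac{\mathrm{Query}(x_t,\rho)}{\lambda_i}.$$
> 3. Return $z_{2bm}$.

### 3.2 Quantization

Suppose, as for Q-GenX, that $\|g\|\le B$ and that each processor applies an unbiased quantizer $Q$ with $\mathbb E\|Q(v)-v\|^2\le\epsilon_Q\|v\|^2$. The mean of the oracle is unchanged, and its variance is at most $\sigma^2+\epsilon_QB^2$. Theorem 2 below then applies with this variance.

## 4 Theoretical guarantees

We first show that no method preserves the unbiased rate. The proofs are in the appendix.

**Theorem 1 (Lower bound under relative bias).** *Let $\kappa\ge2^{11}$, $\sigma^2\ge L\varepsilon$ and*
$$TK\le2^{-13}\,\kappa^{\frac1{12b+68}}\,\frac{\sigma^2D^2}{\varepsilon^2}.$$
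*For all sufficiently large $d$ and every randomized $T$-round algorithm, there are a convex function $f$ and an oracle such that $A=\nabla f$ satisfies Assumptions 1 and 2, and the output satisfies $\mathrm{Gap}(\hat x)\ge2\varepsilon$ with probability at least $1/2$.*

For fixed $L,D,\sigma>0$, the worst-case expected gap is therefore
$$\Omega\Big((TK)^{-\frac12+\frac1{48b+274}}\Big).$$
The hard operator is co-coercive, and its oracle is bounded and memoryless. So unbiasedness is the only hypothesis of the absolute-noise guarantee for Q-GenX that fails. The condition $\sigma^2\ge L\varepsilon$ says that the statistical term $\sigma^2D^2/\varepsilon^2$ is at least $\kappa$.

**Corollary 1 (Strongly convex minimization).** *Let $L/\mu\ge2^{11}$ and $0<\varepsilon\le\sigma^2/L$. Consider $\mu$-strongly convex, $(L+\mu)$-smooth objectives whose minimizer has norm at most $\sqrt{\varepsilon/\mu}$. Under Assumption 2 and in sufficiently high dimension, finding an $\varepsilon$-minimizer with probability greater than $1/2$ requires more than*
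$$2^{-13}\,(L/\mu)^{\frac1{12b+68}}\,\frac{\sigma^2}{\mu\varepsilon}$$
*oracle calls.*

Thus a power of $L/\mu$, as in the bound of Ajalloeian & Stich (2020), is unavoidable for every algorithm.

We now show that the dependence on $b$ in Theorem 1 is nearly sharp, even for general monotone operators.

**Theorem 2 (RPEG under relative bias).** *Let Assumptions 1 and 2 hold with $\kappa\ge1$ and $\delta\le1/(256\log(16\kappa))$. The output of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Gap}^+(\hat x)<\varepsilon,\qquad\big(\mathbb E\|A(\hat x)\|^2\big)^{1/2}\le2\varepsilon/D .$$
*The number of rounds is*
$$T=O\Big(b^{16}\,\kappa^{\frac{10\log b}{b}}\Big(\kappa+\frac{\sigma^2D^2}{K\varepsilon^2}\Big)\Big),$$
*with an absolute implied constant.*

Let $T^*$ be the least number of rounds that guarantees $\mathbb E\,\mathrm{Gap}(\hat x)<\varepsilon$ in every dimension. Since $b^{16}\le\kappa^{16\log b/b}$ when $b\le\log\kappa$, the two theorems give the following.

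**Corollary 2 (The price of bias).** *If $\kappa\ge2^{11}$, $\sigma^2\ge KL\varepsilon$ and $8+\log\log(16\kappa)\le b\le\log\kappa$, then*
$$\Omega\big(\kappa^{\frac1{80b}}\big)\ \le\ \frac{T^*}{\sigma^2D^2/(K\varepsilon^2)}\ \le\ O\big(\kappa^{\frac{26\log b}{b}}\big).$$

These results distinguish three levels of precision.

- With a fixed number of bits, the loss is at least a power of $\kappa$.
- With $\log\log\kappa+O(1)$ bits, the loss drops to $\kappa^{o(1)}$.
- A polylogarithmic loss requires $\Omega(\log\kappa/\log\log\kappa)$ bits, and $a\log\kappa$ bits suffice for any constant $a>0$.

**Remark 1.** Theorem 1 is a worst-case statement over oracles. It does not claim that a particular rounding rule is this harmful. We have not optimized the numerical constants.

## 5 Conclusions

We have shown that the rate $1/\sqrt{TK}$ depends on unbiasedness in an essential way. A relative bias of $2^{-b}$ costs $\Omega(1/b)$ in the exponent, already for smooth convex minimization. In the range of Corollary 2, the cost is $O(\log b/b)$ for all Lipschitz monotone VIs.

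Two gaps remain. The exponents differ by a factor $\log b$. Also, the lower bound holds for every $b$, while the upper bound needs $\delta\lesssim1/\log\kappa$, so we have no matching upper bound for fixed $\delta$ as $\kappa\to\infty$. RPEG also uses $L$, $D$, $\sigma$ and $b$, and an adaptive version is left for future work.

## A Appendix

**Notation.** For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We use three standard facts (Bauschke & Combettes, 2017).

1. The subdifferential of a maximum of finitely many real-valued convex functions is the convex hull of the subdifferentials of the *active* pieces, meaning those that attain the maximum.
2. For a real-valued convex $\Phi$, the Moreau envelope $\min_{a'}\{\Phi(a')+\frac\lambda2\|a-a'\|^2\}$ is convex and $\lambda$-smooth. Its gradient at $a$ is $\lambda(a-a')\in\partial\Phi(a')$, where $a'$ is the minimizing (proximal) point. It has the same minimum and minimizers as $\Phi$.
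3. For continuous monotone $A$ and $\lambda>0$, the equation $A(x)+\lambda(x-y)=0$ has a unique solution.

**Content of the appendix.** Theorem 1 is proved in Appendix B, Corollary 1 in Appendix C, and Theorem 2 in Appendix D.

## B Proof of Theorem 1 (lower bound under relative bias)

In the classical construction, an algorithm must discover coordinates one at a time. The smaller the slope on the next coordinate, the longer noise can hide it.

We reduce this slope by moving part of it to a *reserve* coordinate with a very small coefficient. The oracle may omit the reserve coordinate as long as the rest of the gradient is large. The rest can become small only when many pieces tie. So we add a second family of pieces, which takes over at any tie and does not use the reserve coordinate.

This gains a constant factor in sample complexity and costs a factor $\mathrm{poly}(1/\delta)$ in smoothness. We then apply the construction to itself repeatedly.

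### B.1 A recursive convex function

Fix an integer $M\ge64$ and $\tau_0>0$. Put
$$\tau_r=(9M^2)^r\tau_0,\qquad V_r=(9M/8)^{r/2},\qquad\beta_r=\frac{\sqrt{8/M}}{V_{r-1}}\le1 .$$
Let $n_0=1$ and $n_r=Mn_{r-1}+1$. We define $h_r:\mathbb R^{n_r}\to\mathbb R$ recursively.

Set $h_0(z)=z$, and call its single coordinate a *leaf*. For $r\ge1$, write $z=(z^1,\dots,z^M,w)$, with blocks $z^j\in\mathbb R^{n_{r-1}}$ and a *reserve* coordinate $w$. Let $y_j=h_{r-1}(z^j)$, $\tau=\tau_{r-1}$ and $\beta=\beta_r$. Then $h_r(z)$ is the maximum of the pieces
$$S_j=\frac{y_j+\beta w}{2}-8M\tau j\qquad(1\le j\le M),$$
$$P_{ijk}=\frac{y_i+y_j}{4}+\frac{y_k}{2}-4M\tau(i+j)+2\tau(M+1-k)\qquad(1\le i<j\le k\le M).$$
The two families are related by
$$P_{ijk}=\frac{S_i+S_j}{2}+\frac{y_k-\beta w}{2}+2\tau(M+1-k).\tag{B.1}$$

Let $v_0=1$ and $v_r=(v_{r-1},\dots,v_{r-1},1/\beta_r)$. Then $\|v_r\|=V_r$, and all entries of $v_r$ are at least 1. By induction, $h_r$ is convex and nondecreasing in each coordinate, and
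$$h_r(0)\le0,\qquad h_r(z+av_r)=h_r(z)+a\quad(a\in\mathbb R).\tag{B.2}$$
Hence every $u\in\partial h_r(z)$ satisfies $u\ge0$ and $\langle u,v_r\rangle=1$. It follows that
$$1/V_r\le\|u\|\le\|u\|_1\le1,\qquad h_r(z)\le\langle u,z\rangle\le\|z\|_\infty .\tag{B.3}$$

Number the $M^r$ leaves from left to right, and regard the whole vector as a block too. For $0\le t\le M^r$, the coordinates *open at stage $t$* are:

- the first $t$ leaves;
- the reserve coordinate of every block, at any depth, whose leaves are all among the first $t$.

All other coordinates are *closed at stage $t$*.

**Lemma 1.** *Let $t<M^r$, and suppose $|z_i|\le\tau_0$ for every coordinate $i$ closed at stage $t$. Then $h_r(z)\ge-\tau_r$, and every $u\in\partial h_r(z)$ satisfies the following.*

*(a) Its entry at leaf $t+1$ is at most $(3/4)^r$, and it vanishes on all later leaves.*

*(b) Its restriction $u^{\rm res}$ to the closed reserve coordinates satisfies*
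$$\|u^{\rm res}\|^2\le\frac{16}{M}\big(\|u\|^2-V_r^{-2}\big).$$

*Proof.* The case $r=0$ is immediate. Let $r\ge1$, and let block $\ell$ contain leaf $t+1$. Blocks before $\ell$ are entirely open. Blocks after $\ell$ are entirely closed, and so is $w$. The induction hypothesis and (B.3) give
$$y_\ell\ge-\tau,\qquad y_j\le\tau\ \ (j>\ell),\qquad|\beta w|\le\tau .$$
Write $h=h_r(z)$. Then $h\ge S_\ell\ge-\tau-8M^2\tau\ge-\tau_r$.

*No active piece has an index greater than $\ell$.* There are three cases.

- If $j>\ell$, then $S_j\le S_\ell+\tau-8M\tau<h$.
- If $k\ge j>\ell$, then (B.1) and the first case give $P_{ijk}\le h+\frac12(\tau-8M\tau)+\tau+2M\tau<h$.
- If $j\le\ell<k$, then $P_{ij\ell}-P_{ijk}\ge-\tau+2\tau>0$.

*At most one piece $S_j$ is active.* Suppose $S_i=S_j=h$ with $i<j\le\ell$. Then (B.1) gives $P_{ij\ell}\ge h-\tau+2\tau>h$, which is impossible.

Now write $u$ as a convex combination over the active pieces. Let $a\in[0,1]$ be the weight of the active $S$-piece, with $a=0$ if there is none. Then
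$$u=(c_1u^1,\dots,c_Mu^M,\,a\beta/2),\qquad u^j\in\partial h_{r-1}(z^j),$$
where $c_j\ge0$ and $c_j=0$ for $j>\ell$. In every piece, the coefficient of each $y_j$ is at most $3/4$. So $c_\ell\le3/4$, and (a) follows by induction.

The vector $(c_j)$ is the sum of two nonnegative vectors. One has a single entry equal to $a/2$, and the other has entries summing to $1-a$. Therefore
$$\sum_jc_j^2-\frac{a^2}{8}\ \ge\ \frac{a^2}{8}+\frac{(1-a)^2}{M}\ \ge\ \frac1{M+8}\ \ge\ \frac8{9M}.\tag{B.4}$$
The second step is Cauchy–Schwarz, and the third uses $M\ge64$.

Put $V=V_{r-1}$. By (B.3), $\|u^j\|^2\ge V^{-2}$ for every $j$. The induction hypothesis for block $\ell$ and (B.4) now give
$$\begin{aligned}
\|u^{\rm res}\|^2&\le\frac{2a^2}{MV^2}+\frac{16}{M}\sum_jc_j^2\big(\|u^j\|^2-V^{-2}\big)\\
&\le\frac{16}{M}\Big(\|u\|^2-V^{-2}\Big(\sum_jc_j^2-\frac{a^2}8\Big)\Big)\le\frac{16}{M}\big(\|u\|^2-V_r^{-2}\big).\qquad\blacksquare
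\end{aligned}$$

The subtracted term in (b) is what keeps the bias from growing with the depth $r$.

### B.2 The objective

Set $M=2^{2b+10}$, so that $4/\sqrt M=\delta/8$. Let $R\ge0$ be the largest integer with $2^{11}(11M^3)^R\le\kappa$. Write $h,n,v,V$ for $h_R,n_R,v_R,V_R$. Put
$$\xi=\frac D{4V},\qquad G=\frac{8\varepsilon}{\xi}=\frac{32\varepsilon V}{D},$$
and choose $\tau_0$ so that $\tau_R=\xi/4$. We have $4G/(L\tau_0)=2^{11}(81M^3/8)^R/\kappa\le1$ and $V^2\le2^{-11}\kappa$. Hence
$$\frac{2G}{L}\le\frac{\tau_0}2\le\frac D{32},\qquad G^2\le L\varepsilon\le\sigma^2 .\tag{B.5}$$

On $\mathbb R^n\times\mathbb R^d$, define
$$\Phi(z,x)=G\max\{h(z),\,-\xi,\,2\|x\|-3D/4\}.$$
Let $\tilde\Phi$ be its $(L/2)$-smooth Moreau envelope. If $(z',x')$ is the proximal point of $(z,x)$, then
$$\nabla\tilde\Phi(z,x)=\tfrac L2(z-z',\,x-x')\in\partial\Phi(z',x').$$
The two components of this gradient have norms at most $G$ and $2G$. By (B.5),
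$$\|z-z'\|\le\tau_0/2\le D/32,\qquad\|x-x'\|\le D/16 .\tag{B.6}$$

For a matrix $U\in\mathbb R^{d\times n}$ with orthonormal columns, let
$$f(x)=\tilde\Phi(U^\top x,x).$$
The map $x\mapsto(U^\top x,x)$ has norm $\sqrt2$, so $f$ is convex and $L$-smooth. By (B.2), $f$ attains its minimum $-G\xi$ at $x^*=-\xi Uv$, and $\|x^*\|=D/4$. Thus Assumption 1 holds.

Suppose $\|x\|\ge15D/16$. By (B.3) and (B.6),
$$h(z')\le\|x\|+D/32<2\|x'\|-3D/4 .$$
So only the last piece of $\Phi$ is active, and
$$\nabla f(x)=2G\,x/\|x\|\qquad\text{whenever }\|x\|\ge15D/16 .\tag{B.7}$$

### B.3 The oracle

Put
$$\zeta=\frac{\delta G}{16VL\sqrt n},\qquad\pi=\Big(\frac9{16}\Big)^R\frac{G^2}{\sigma^2}\le1 .$$
Given $x$, let $z=U^\top x$. Let $t(x)$ be the first stage at which every closed coordinate satisfies $|z_i|\le\zeta$.

If $\|x\|>D$ or $t(x)=M^R$, the oracle returns $\nabla f(x)$.

Otherwise, let $\bar z$ be $z$ with the coordinates closed at stage $t(x)$ set to zero, and let $(p,q)=\nabla\tilde\Phi(\bar z,x)$. Split $p=p^{\rm open}+p^{\rm leaf}+p^{\rm res}$ over the open coordinates, the closed leaves and the closed reserve coordinates. The oracle draws $\omega\sim\mathrm{Bernoulli}(\pi)$ and returns
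$$g(x;\omega)=q+U\Big(p^{\rm open}+\frac\omega\pi\,p^{\rm leaf}\Big).$$

**Lemma 2.** *In this second case, $p^{\rm leaf}$ is supported on leaf $t(x)+1$, the variance of $g$ is at most $\sigma^2$, and*
$$\|\mathbb E\,g-\nabla f(x)\|\le\tfrac\delta2\|\nabla f(x)\|,\qquad\|\nabla f(x)\|\ge15\varepsilon/D .$$
*In particular, Assumption 2 holds at every $x$.*

*Proof.* Let $(z',x')$ be the proximal point of $(\bar z,x)$. By (B.6), Lemma 1 applies to $z'$ at stage $t(x)$. So $h(z')\ge-\xi/4$, and the constant piece of $\Phi$ is inactive.

If the last piece is active, then $\|x'\|\ge D/4$. In that case $q$ is a nonnegative multiple of $x'$. Hence $x=x'+2q/L$ has the same direction as $x'$, and $\|x\|\ge D/4$. In all cases there are $c\in[0,1]$ and $u\in\partial h(z')$ with
$$p=cGu,\qquad\|q\|=2(1-c)G .$$
Lemma 1(a) gives the support of $p^{\rm leaf}$. It also bounds the variance by $\|p^{\rm leaf}\|^2/\pi\le\sigma^2$.

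Next we show that $q$ cannot cancel $Up$. We have
$$\|z-\bar z\|\le\sqrt n\,\zeta=\frac{\delta G}{16VL}\le\frac{\tau_0}2,\tag{B.8}$$
so $\|z-z'\|\le\tau_0\le\xi/4$. If $q\ne0$, then (B.3) and $\|u\|\|x\|\ge D/(4V)=\xi$ give
$$\langle Uu,x\rangle=\langle u,z\rangle\ge h(z')-\xi/4\ge-\xi/2\ge-\tfrac12\|u\|\|x\| .$$
Thus $\langle Up,q\rangle\ge-\frac12\|p\|\|q\|$ in all cases. The vector $\bar a=Up+q$ therefore satisfies
$$\|\bar a\|\ge\tfrac12(\|p\|+\|q\|)\ge\frac G{2V}=\frac{16\varepsilon}D .$$

By Lemma 1(b),
$$\|\mathbb E\,g-\bar a\|=\|p^{\rm res}\|\le\tfrac\delta8\|p\|\le\tfrac\delta4\|\bar a\| .$$
By the smoothness of $\tilde\Phi$ and (B.8),
$$\|\bar a-\nabla f(x)\|\le L\|z-\bar z\|\le\tfrac\delta8\|\bar a\| .$$
Since $\delta\le1/2$, we get $\|\nabla f(x)\|\ge\frac{15}{16}\|\bar a\|\ge15\varepsilon/D$. The bias is at most $\frac{3\delta}8\|\bar a\|\le\frac\delta2\|\nabla f(x)\|$. ∎

### B.4 No algorithm opens all the leaves

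Let $N=TK$. We allow the algorithm to make its $N$ calls sequentially, at points $x_1,\dots,x_N$, and we write $x_{N+1}=\hat x$. Take $d\ge n+4(N+1)nD^2/\zeta^2$ and draw $U$ uniformly at random. Put
$$t_k=\min\{\omega_1+\dots+\omega_{k-1},\,M^R\}.$$

Consider an *ideal run*, in which the $k$-th answer is computed as if the coordinates of $U^\top x_k$ closed at stage $t_k$ were zero. By Lemma 2 and (B.7), this answer depends on $U$ only through $x_k$ and the columns open at stage $t_{k+1}$.

Fix the $\omega_k$ and the algorithm's randomness. By induction, $x_k$ in the ideal run is a function of the columns open at stage $t_k$. Given those columns, each closed column $U_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Chebyshev's inequality gives
$$\Pr\big(\|x_k\|\le D,\ |\langle U_i,x_k\rangle|>\zeta\big)\le\frac{D^2}{\zeta^2(d-n)} .$$
By a union bound, with probability at least $3/4$ none of these events occurs for $k\le N+1$. In that case, whenever $\|x_k\|\le D$, we have $t(x_k)\le t_k$, and the zeroing changes neither $t(x_k)$ nor $\bar z$. So the ideal run and the true run coincide.

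By the maximality of $R$ and $11M^3\le2^{6b+34}$, we have $R+1>(\log\kappa-11)/(6b+34)$. Since $128/81>\sqrt2$,
$$\frac{M^R}{4\pi}=\Big(\frac{128}{81}\Big)^R\frac{\sigma^2D^2}{2^{12}\varepsilon^2}\ \ge\ 2^{-13}\kappa^{\frac1{12b+68}}\frac{\sigma^2D^2}{\varepsilon^2}\ \ge\ N .$$
Markov's inequality then gives $t_{N+1}<M^R$ with probability at least $3/4$.

Hence, with probability at least $1/2$, one of the following two cases holds.

*Case 1: $\|\hat x\|>D$.* Take the test point $x=\frac{15D}{16}\,\hat x/\|\hat x\|$. By (B.7), $\mathrm{Gap}(\hat x)\ge GD/8\ge2\varepsilon$.

*Case 2: $\|\hat x\|\le D$ and $t(\hat x)<M^R$.* Take $x=(\hat x+x^*)/2\in\mathcal C$, and let $(z',x')$ be the proximal point of $(U^\top x,x)$. The vector $z'+\xi v/2$ lies within $\tau_0/2$ of $U^\top\hat x/2$. Since $\zeta\le\tau_0/2$, Lemma 1 applies to it at stage $t(\hat x)$. By (B.2), $h(z')\ge-3\xi/4$, so $f(x)\ge-3G\xi/4$. Convexity gives
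$$\mathrm{Gap}(\hat x)\ge\langle\nabla f(x),\hat x-x\rangle=\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)\ge G\xi/4=2\varepsilon .$$

Averaging over $U$, some fixed $U$ has $\mathrm{Gap}(\hat x)\ge2\varepsilon$ with probability at least $1/2$. This proves Theorem 1. ∎

## C Proof of Corollary 1 (strongly convex minimization)

Use the instance of Appendix B with $D^2=\varepsilon/\mu$, so that $\kappa=L/\mu$. Let $f_\mu(x)=f(x)+\frac\mu2\|x\|^2$, with oracle $g(x;\omega)+\mu x$. This oracle carries the same information as $g$, and the minimizer of $f_\mu$ has norm at most $\|x^*\|\le D$.

By Lemma 2, the bias is nonzero only where $\|x\|\le D$ and $\|\nabla f(x)\|\ge15\mu D$. At such points $\|\nabla f_\mu(x)\|\ge\frac12\|\nabla f(x)\|$, so the bias is at most $\delta\|\nabla f_\mu(x)\|$. Finally, $\mathrm{Gap}(\hat x)\ge2\varepsilon$ implies
$$f_\mu(\hat x)-\min f_\mu\ge f(\hat x)-f(x^*)-\tfrac\mu2\|x^*\|^2\ge2\varepsilon-\varepsilon/32>\varepsilon .\qquad\blacksquare$$

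## D Proof of Theorem 2 (RPEG under relative bias)

Define the residual $r_j(x,y)=A(x)+\lambda_j(x-y)$. Let $J_j(y)$ be its zero in $x$, and let
$$A_j(y)=A(J_j(y))=\lambda_j(y-J_j(y)).$$

**Lemma 3 (Changing the anchor).** *For all $x$ and $y$,*
$$\|A(x)-A_j(y)\|\le\|r_j(x,y)\| .\tag{D.1}$$
*If $j\ge1$, $y'=(y+\hat x)/2$ and $e=\lambda_j\|\hat x-J_j(y)\|$, then*
$$\|r_j(x,y)\|\le\|r_{j-1}(x,y')\|+e,\qquad\|A_{j-1}(y')\|\le\|A_j(y)\|+e .\tag{D.2}$$

*Proof.* Let $p=J_j(y)$, $a=A(x)-A(p)$ and $a'=\lambda_j(x-p)$. Monotonicity gives $\langle a,a'\rangle\ge0$, so $\|a\|\le\|a+a'\|\le\|a+2a'\|$. Direct substitution gives
$$r_j(x,y)=a+a',\qquad r_{j-1}(x,y')=a+2a'+\lambda_j(p-\hat x).$$
This proves (D.1) and the first part of (D.2). Taking $x=p$ gives $\|r_{j-1}(p,y')\|=e$. Applying (D.1) at level $j-1$ then proves the second part. ∎

**Proposition 1 (Accuracy of the two routines).** *Let $j+1\le1/(256\delta)$. Put $\theta_0=4\delta$, and $\theta_j=1/8$ for $j\ge1$. For every $y$ and all $\rho,\eta>0$,*
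$$\|r_j(\mathrm{Polish}_j(y,\rho),y)\|_{L^2}\le\rho+\theta_j\|A_j(y)\|,\tag{D.3}$$
$$\lambda_j\|\mathrm{Prox}_j(y,\eta)-J_j(y)\|_{L^2}\le\eta+16\delta\|A_j(y)\|\qquad(j\ge1).\tag{D.4}$$

*Proof.* We use induction on $j$, proving (D.4) before (D.3) at each level $j\ge1$. All iterates have finite second moments, because $A$ is Lipschitz and the number of steps is fixed. For a random input, we apply the bounds conditionally and then use Minkowski's inequality. Write $p=J_j(y)$ and $F=\|A(p)\|$.

*Step 1: (D.3) for $j=0$.* Let $\Delta_t=\lambda_0\|x_t-p\|_{L^2}$, so that $\Delta_0=F$. We have
$$\lambda_0(x_{t+1}-p)=A(p)-\mathrm{Query}(x_t,\rho/3).$$
Since $L=\lambda_0/4$,
$$\Delta_{t+1}\le\Delta_t/4+\delta(F+\Delta_t/4)+\rho/3\le\Delta_t/2+\delta F+\rho/3 .$$
Hence $\Delta_b\le3\delta F+2\rho/3$. The residual is at most $\frac54\Delta_b\le\rho+4\delta F$.

*Step 2: (D.4) for $j\ge1$.* Let $i,m,\rho$ be as in $\mathrm{Prox}_j$. Then $i<j$, $\lambda_i=m\lambda_j$, and $2\le m\le2^s=1/(16\delta^2)$. Define
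$$v_t=\lambda_i(z_t-p),\qquad u_t=\lambda_i(w_t-p)-A(p)=(1-1/m)v_t,$$
$$a_t=A(x_t)-A(p),\qquad r^t=r_i(x_t,w_t).$$
Then $\lambda_i(x_t-p)=u_t+r^t-a_t$. Monotonicity gives $\langle a_t,u_t+r^t-a_t\rangle\ge0$, and therefore
$$\|u_t-a_t\|^2\le\|u_t\|^2+2\langle a_t,r^t\rangle-\|a_t\|^2 .\tag{D.5}$$

Condition on $z_t$, and put $\alpha=\|a_t\|_{L^2}$ and $W=\rho+\theta_iF$. By (D.3) at level $i$ and (D.1),
$$\|r^t\|_{L^2}\le\rho+\theta_i\big(F+\alpha+\|r^t\|_{L^2}\big).$$
Since $\theta_i\le1/8$, this gives $\|r^t\|_{L^2}\le(8W+\alpha)/7$. Substituting into (D.5),
$$\mathbb E\|u_t-a_t\|^2\le\|u_t\|^2+\tfrac{16}7W\alpha-\tfrac57\alpha^2\le\|u_t\|^2+7W^2-\tfrac12\alpha^2 .$$

Now $v_{t+1}=u_t-a_t-\big(\mathrm{Query}(x_t,\rho)-A(x_t)\big)$. Given $x_t$, the last term is a bias of norm at most $\delta(F+\|a_t\|)$ plus centered noise of variance at most $\rho^2$. By Young's inequality,
$$\begin{aligned}
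\mathbb E\|v_{t+1}\|^2&\le\Big(1+\frac1m\Big)\Big(\|u_t\|^2+7W^2-\frac{\alpha^2}2\Big)+2(1+m)\delta^2(F^2+\alpha^2)+\rho^2\\
&\le\Big(1-\frac1m\Big)\|v_t\|^2+12W^2+3m\delta^2F^2 .
\end{aligned}$$
The terms in $\alpha^2$ drop out because $2(1+m)\delta^2\le3m\delta^2\le1/2$.

Remove the conditioning and iterate $2bm$ times from $\|v_0\|=mF$. Since $e^{-2b}\le\delta^2$,
$$\lambda_j^2\,\mathbb E\|z_{2bm}-p\|^2=\frac{\mathbb E\|v_{2bm}\|^2}{m^2}\le4\delta^2F^2+\frac{12W^2}{m}.$$
So the left side of (D.4) is at most $\eta+(2\delta+4\theta_i/\sqrt m)F$.

- If $i=0$, then $4\theta_i/\sqrt m\le16\delta/\sqrt2\le14\delta$.
- If $i\ge1$, then $\sqrt m=1/(4\delta)$, so $4\theta_i/\sqrt m=2\delta$.

This proves (D.4).

*Step 3: (D.3) for $j\ge1$.* Let $x$ be the output. Put $e_i=\lambda_i\|\hat x_i-J_i(y_i)\|$ for $1\le i\le j$, and $e_0=\|r_0(x,y_0)\|$. Let $S=\sum_{i=0}^j\|e_i\|_{L^2}$. Repeated use of (D.2) gives
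$$\|r_j(x,y)\|_{L^2}\le S,\qquad\|A_i(y_i)\|_{L^2}\le F+S\quad(0\le i\le j).$$
By Steps 1 and 2, and since $\sum_i\eta_i\le\rho/2$,
$$S\le\rho/2+16\delta(j+1)(F+S)\le\rho/2+(F+S)/16 .$$
Hence $S\le\rho+F/8$. ∎

**Proposition 2 (Number of rounds).** *Let $b\ge8$, $c=15\log b/s$ and $\bar\sigma^2=\sigma^2/K$. Then $\mathrm{Polish}_j(y,\rho)$ takes at most $9b^{16}2^{cj}(2^j+\bar\sigma^2/\rho^2)$ rounds.*

*Proof.* We construct numbers $q_j\ge1$ such that $\mathrm{Polish}_j(y,\rho)$ takes at most $q_j(2^j+\bar\sigma^2/\rho^2)$ rounds.

$\mathrm{Query}(x,\rho)$ takes at most $1+\bar\sigma^2/\rho^2$ rounds, so we may take $q_0=9b$. With $i=\max\{j-s,0\}$, the routine $\mathrm{Prox}_j(y,\eta)$ takes at most
$$2bm\,(q_i+1)\Big(2^i+\frac{16\bar\sigma^2}{m\eta^2}\Big)\le64\,b\,q_i\Big(2^j+\frac{\bar\sigma^2}{\eta^2}\Big)$$
rounds. Summing over the calls made by $\mathrm{Polish}_j$, for $j\ge1$ we may take
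$$q_j=2^{10}b\sum_{i=0}^j(j-i+1)^4\,q_{\max\{i-s,0\}} .$$

We claim that $q_j\le q_02^{c(j+s)}$. This holds for $j=0$. If it holds below $j$, then $q_{\max\{i-s,0\}}\le q_02^{ci}$ for all $i\le j$. Also $1-2^{-c}\ge1-2^{-1/s}\ge1/(4b)$. Therefore
$$\frac{q_j}{q_02^{cj}}\le2^{10}b\sum_{k\ge0}(k+1)^42^{-ck}\le\frac{24\cdot2^{10}b}{(1-2^{-c})^5}\le2^{25}b^6\le b^{15}=2^{cs}.$$
This proves the claim, and $q_02^{cs}=9b^{16}$. ∎

*Proof of Theorem 2.* For $j=\lceil\log\kappa\rceil+2$, we have $j+1\le\log(16\kappa)\le1/(256\delta)$. In particular $b\ge8$, so both propositions apply. Write $\lambda=\lambda_j$. Then $\varepsilon/2<\lambda D^2\le\varepsilon$.

By (D.1) at $x=x^*$, we have $\|A_j(0)\|\le\lambda D$. So (D.3) shows that $r=A(\hat x)+\lambda\hat x$ satisfies $\|r\|_{L^2}\le\frac58\lambda D$. Applying (D.1) again gives $\|A(\hat x)\|_{L^2}\le2\lambda D\le2\varepsilon/D$.

For every $x\in\mathcal C$,
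$$\langle A(\hat x),\hat x-x\rangle=\langle r-\lambda x,\hat x-x\rangle-\lambda\|\hat x-x\|^2\le\frac{(\|r\|+\lambda D)^2}{4\lambda}.$$
Hence $\mathbb E\,\mathrm{Gap}^+(\hat x)<\lambda D^2\le\varepsilon$.

Finally, $2^j\le8\kappa$, $\rho=\lambda D/2>\varepsilon/(4D)$ and $c\le10\log b/b\le4$. Proposition 2 now gives the stated number of rounds. ∎
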